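\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\nb}{\aleph_{\delta}(\theta^{0})}
\newcommand{\toP}{\overset{P}{\rightarrow}}
\newcommand{\Pe}{\mathrm{Pr}_{\varepsilon}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{On Consistency of Approximate Bayesian Computation\\ via the First Accepted Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) is Bayesian consistent when its summary statistics converge to a continuous, one-to-one function of the parameter. The purpose of this paper is to give a simpler proof of this theorem of Frazier, Martin and Robert (2015). We represent the ABC posterior by the first accepted draw and hold the proposed parameter values fixed as the sample size grows. Only finitely many proposals then matter, and consistency follows from convergence of the summaries at those points, with no estimate of the numerator or the normalizing constant of the posterior. The same idea covers slowly vanishing tolerances and finite numbers of simulations. A Gaussian example shows that, under the original conditions, the tolerance in the ABC posterior cannot be allowed to vanish arbitrarily fast.

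\bigskip
\noindent\emph{MSC2020 Subject Classification}: 62F15, 62F12, 65C05
\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) conducts inference by retaining those parameter values whose simulated data resemble the observed data, as judged by a vector of summary statistics. A basic requirement of such a method is that it recover the true parameter in large samples. Theorem 1 of Frazier, Martin and Robert (2015), hereafter FMR, states that ABC does so, as the sample size $T\rightarrow\infty$ and the tolerance $\varepsilon\rightarrow0$, if the limit of the summaries identifies the parameter. Our aim is to prove that theorem as simply as possible.

The proofs known to us treat the ABC posterior as a ratio of integrals. FMR use a covering of the parameter space to argue that the ratio exists, and then control the acceptance indicator uniformly away from the truth. Frazier \textit{et al.} (2018) give the argument that has become standard: restrict the observed data to an event of high probability, bound the numerator from above, bound the normalizing constant from below, and divide. Versions of it yield concentration rates in Bernton \textit{et al.} (2019), Legramanti \textit{et al.} (2025) and Nguyen (2026). A second route identifies the limit of the posterior at a fixed tolerance, by showing that the acceptance probabilities converge to an indicator and then normalizing, under the condition that the boundary of the limiting acceptance region has no prior mass; see Miller and Dunson (2019) and Tarsia \textit{et al.} (2021).

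These later works establish more than consistency. For consistency itself, the ratio need not be estimated at all. Fix the list of proposed parameter values, and pick one that is very close to the truth. For large $T$ it is accepted, whilst the finitely many distant proposals ahead of it are rejected. The first accepted draw is therefore close to the truth, and its distribution is the ABC posterior.

The ingredients are familiar. The distribution of the first accepted draw is the basic fact of rejection sampling (Devroye, 1986, Section II.3). The triangle inequality and the compactness step that we use appear in FMR, as does the observation that a good proposal arrives after a number of draws unrelated to $T$, which they use for existence of the posterior. Fearnhead (2017, Section 2.1) explains consistency informally in terms of accepted draws. The step that we have not seen elsewhere is to stop at one good proposal, which reduces both existence and concentration to finitely many pointwise limits.

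The meaning of the double limit calls for care. The proof in FMR concludes that the posterior mass outside a neighborhood of the truth is $o_{P}(1)$ for every sufficiently small $\varepsilon$, and we prove this under the same conditions. Their Remark 4 and supplementary appendix assert, in addition, that the relative speed of the two limits is immaterial. We prove a statement of this kind for the selected draws when all simulations come from one realization of a uniformly convergent process. For the ABC posterior itself, we show that the additional assertion is false.

Section \ref{abc} describes the sampler. Section \ref{cons} states the consistency theorem, treats joint limits, and gives an example of success and one of failure. Section \ref{disc} contains closing comments. The two theorems are proved in the appendix.

\section{ABC: an Outline of the Accept/Reject Sampler\label{abc}}

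Let $\{P_{\theta}:\theta\in\Theta\}$ be a model for samples of size $T$, with $\Theta\subset\mathbb{R}^{p}$ compact, and let the prior $\Pi$ have density $p(\theta)$. The observed sample $\y=(y_{1},\ldots,y_{T})'$ is generated by $P_{\theta^{0}}$. The summary statistic $\eta(\cdot)$ takes values in $\mathbb{R}^{k}$, on which $d\{\cdot,\cdot\}$ is a metric induced by a norm. Algorithm \ref{alg} is the sampler of Tavar\'{e} \textit{et al.} (1997) and Pritchard \textit{et al.} (1999).

\begin{algorithm}
\caption{Accept/reject ABC: repeat for $i=1,2,\ldots$, with independent simulations}\label{alg}
\begin{algorithmic}[1]
\State Draw a proposal $\theta^{i}$ from $\Pi$.
\State Draw a sample $\z^{i}$ of size $T$ from $P_{\theta^{i}}$.
\State Accept $\theta^{i}$ if $D_{i}:=d\{\eta(\y),\eta(\z^{i})\}\leq\varepsilon$.
\end{algorithmic}
\end{algorithm}

The pairs $(\theta^{i},\z^{i})$ are independent of $\y$. Since the prior does not involve $T$, we use the same proposals $\theta^{1},\theta^{2},\ldots$ for every $T$. Writing $a=\Pr(D_{1}\leq\varepsilon\,|\,\y)$ for the acceptance probability, the ABC posterior is
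\begin{equation}
\Pe(\theta\in A\,|\,\eta(\y))=\Pr(\theta^{1}\in A,\ D_{1}\leq\varepsilon\,|\,\y)/a. \label{post}
\end{equation}
Let $\tau$ be the index of the first accepted proposal, with $\tau=\infty$ if there is none. When $a>0$, $\tau$ is almost surely finite and
\begin{equation}
\Pr(\theta^{\tau}\in A\,|\,\y)=\sum_{i\geq1}(1-a)^{i-1}\Pr(\theta^{1}\in A,\ D_{1}\leq\varepsilon\,|\,\y)=\Pe(\theta\in A\,|\,\eta(\y)). \label{first}
\end{equation}

\section{The First Accepted Draw and Consistency\label{cons}}

\subsection{Consistency and Identification}

Let $\nb$ be the open ball of radius $\delta$ about $\theta^{0}$, and write
\[
L_{T}(\varepsilon)=\Pe(\theta\notin\nb\,|\,\eta(\y)).
\]
When $a=0$ the posterior is undefined, and we set $L_{T}(\varepsilon)=1$. Convergence of $L_{T}(\varepsilon)$ to zero thus includes the statement that the posterior exists with probability tending to one.

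\begin{description}
\item[Definition 1:] The ABC posterior is \textit{Bayesian consistent} if, for each $\delta>0$, $L_{T}(\varepsilon)\toP0$ as $T\rightarrow\infty$ and $\varepsilon\rightarrow0$, the limits being taken in that order.

\item[{Assumption [P]:}] The density $p(\cdot)$ is continuous, and is positive at $\theta^{0}$.\footnote{As in FMR, the role of [P] is to give every neighborhood of $\theta^{0}$ positive prior mass. It is thus understood that neighborhoods of $\theta^{0}$ in $\Theta$ have positive volume, as they do at any interior point. Otherwise no posterior could be consistent.}
\end{description}

Let $\z(\theta)$ denote a sample simulated at $\theta$, and $\bb(\theta)$ the limit of its summary statistic. Define
\[
g(\theta)=d\{\bb(\theta^{0}),\bb(\theta)\},\qquad
\varepsilon_{\delta}=\inf\{g(\theta):\theta\in\Theta\setminus\nb\},
\]
with $\inf\emptyset=\infty$. The following is Theorem 1 of FMR, whose labels for the conditions we retain.

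\begin{theorem}\label{thm1}
Suppose that [P] holds, together with the following:
\begin{description}
\item[{[S0]}] The value $\theta^{0}$ uniquely defines the process generating $\y$.
\item[{[S1]}] $\Vert\eta(\y)-\bb(\theta^{0})\Vert=o_{P}(1)$.
\item[{[S2]}] The function $\bb$ is non-random and continuous on $\Theta$, with
\begin{description}
\item[{[S2(1)]}] $\sup_{\theta\in\Theta}\Vert\eta(\z(\theta))-\bb(\theta)\Vert=o_{P}(1)$;
\item[{[S2(2)]}] $\bb$ one-to-one.
\end{description}
\end{description}
Then, for each $\delta>0$, we have $\varepsilon_{\delta}>0$ and
\[
\Pe(\theta\notin\nb\,|\,\eta(\y))\toP0\quad\text{as }T\rightarrow\infty,\quad\text{for every }0<\varepsilon<\varepsilon_{\delta}.
\]
In particular, the ABC posterior is Bayesian consistent.
\end{theorem}

\begin{description}
\item[Remark 1] The range $0<\varepsilon<\varepsilon_{\delta}$ is the whole range of tolerances reached in Part 3 of the proof in FMR. No condition is placed on the prior mass of the boundary $\{g=\varepsilon\}$.

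\item[Remark 2] All norms on $\mathbb{R}^{k}$ are equivalent, so [S1] and [S2(1)] also hold in the metric $d$. The proof does not use [S0], and it uses [S2(1)] only at fixed values of $\theta$. Pointwise convergence is therefore enough, as it is in the fixed-tolerance analysis of Tarsia \textit{et al.} (2021).
\end{description}

\subsection{Joint Limits and Finitely Many Simulations}

In practice the tolerance changes with $T$, and only $N$ proposals are made. Both features are handled by counting the proposals that precede a good one. Let $L_{T,N}(\varepsilon)$ be the fraction of the accepted draws among $\theta^{1},\ldots,\theta^{N}$ that lie outside $\nb$, set to one if none is accepted, and let $L_{T,\infty}(\varepsilon)=L_{T}(\varepsilon)$. Define
\[
R_{i}=d\{\eta(\y),\bb(\theta^{0})\}+d\{\eta(\z^{i}),\bb(\theta^{i})\},\qquad m(\varepsilon)=\Pi\{g\leq\varepsilon/2\}.
\]

\begin{theorem}\label{thm2}
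Under the conditions of Theorem \ref{thm1}, the following hold for each $\delta>0$.
\begin{description}
\item[(i)] For all $T$, all $1\leq N\leq\infty$ and all $0<\varepsilon<2\varepsilon_{\delta}/3$,
\begin{equation}
\E[L_{T,N}(\varepsilon)]\leq\frac{\Pr(R_{1}>\varepsilon/2)}{m(\varepsilon)}+\{1-m(\varepsilon)\}^{N}. \label{bound}
\end{equation}
\item[(ii)] There is a positive sequence $e_{T}\rightarrow0$, not depending on $\delta$, such that $L_{T}(\varepsilon_{T})\toP0$ whenever $e_{T}\leq\varepsilon_{T}\rightarrow0$.
\item[(iii)] Suppose instead that $\z^{i}=\z(\theta^{i})$ for a single realization of the process in [S2(1)], independent of $\y$ and of the proposals. Then \eqref{bound} still holds for finite $N$. Moreover, for every sequence $\varepsilon_{T}\rightarrow0$, the probability that any proposal outside $\nb$ is accepted tends to zero.
\end{description}
\end{theorem}

\begin{description}
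\item[Remark 3] The last term of \eqref{bound} is at most $\xi\in(0,1)$ once $N\geq\log(1/\xi)/m(\varepsilon)$. This gives an explicit version of the number of simulations $N(\varepsilon)$, free of $T$, that appears in FMR.

\item[Remark 4] FMR bound the error of every simulated summary by one supremum over $\Theta$, which is the setting of part (iii). In that setting no rate is needed to exclude distant draws, although a very small tolerance may leave no accepted draws at all. The posterior \eqref{post} behaves differently, as we show next.
\end{description}

\subsection{Success and Failure with a Vanishing Tolerance}

In both examples the observations are i.i.d.\ $N(\theta,1)$, the prior is uniform on $\Theta=[-1,1]$, the true value is $\theta^{0}=0$, and $d$ is the absolute difference. Data are simulated as $z_{t}(\theta)=\theta+\nu_{t}$, with $\nu_{t}$ i.i.d.\ $N(0,1)$. Bars denote sample means, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

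\begin{example}[A sufficient rate]
Take $\eta(\y)=\bar{y}$, so that $\bb(\theta)=\theta$. For small $\varepsilon$ we have $m(\varepsilon)=\varepsilon/2$. Since $R_{1}=|\bar{y}|+|\bar{\nu}|$, the Gaussian tail bound and \eqref{bound} give
\[
\E[L_{T}(\varepsilon)]\leq8\varepsilon^{-1}\exp(-T\varepsilon^{2}/32).
\]
Part (ii) of Theorem \ref{thm2} therefore holds with $e_{T}=4\sqrt{(\log T)/T}$.
\end{example}

\begin{example}[No rate works for all summaries]\label{ex2}
Let $\varepsilon_{T}\rightarrow0$ be any positive sequence. Put $\alpha_{T}=(\varepsilon_{T}+T^{-1/2})^{1/2}$, and take $T\geq4$ large enough that $\alpha_{T}<1$. The contrasts $U=(y_{1}-y_{2})/\sqrt{2}$ and $V=(y_{3}-y_{4})/\sqrt{2}$ are standard normal under every $\theta$, and $U$, $V$ and $\bar{y}$ are independent. Define
\[
\eta(\y)=
\begin{cases}
V/\sqrt{T} & \text{if }\Phi(U)\leq\alpha_{T},\\
\bar{y} & \text{otherwise.}
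\end{cases}
\]
For simulated data, the first branch is taken on an event of probability $\alpha_{T}\rightarrow0$ that does not depend on $\theta$. Off that event, $\sup_{\theta}|\eta(\z(\theta))-\theta|=|\bar{\nu}|$. All the conditions of Theorem \ref{thm1} thus hold, with $\bb(\theta)=\theta$. Note also that $W=\sqrt{T}\,\eta(\y)$ is standard normal under $\theta^{0}$.

Condition on $\y$ and let $0<\varepsilon\leq\varepsilon_{T}$. A proposal is accepted through the second branch with probability at most $\varepsilon$, because $\theta^{1}+\bar{\nu}$ has density at most $1/2$. It is accepted through the first branch with probability
\[
\alpha_{T}\int_{W-\varepsilon\sqrt{T}}^{W+\varepsilon\sqrt{T}}\phi(v)\,dv
\;\geq\;2\alpha_{T}\min\{\varepsilon\sqrt{T},1\}\,\phi(|W|+1)
\;\geq\;\frac{2\varepsilon\,\phi(|W|+1)}{\alpha_{T}},
\]
where the last step uses $\min\{\sqrt{T},1/\varepsilon\}\geq\alpha_{T}^{-2}$. Acceptance through the first branch is independent of the proposal, so draws accepted in this way follow the prior. The posterior is thus a mixture of the prior and a second component, whose weight is at most the ratio of the two bounds. Hence
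\[
\sup_{0<\varepsilon\leq\varepsilon_{T}}\ \sup_{A}\,\bigl|\Pe(\theta\in A\,|\,\eta(\y))-\Pi(A)\bigr|\leq\frac{\alpha_{T}}{2\phi(|W|+1)}\toP0.
\]
The ABC posterior converges to the prior. For $\delta=1/2$, its mass outside $\nb$ tends to $1/2$, both along $\varepsilon_{T}$ and when $\varepsilon\rightarrow0$ is taken before $T\rightarrow\infty$.
\end{example}

\begin{description}
\item[Remark 5] Example \ref{ex2} shows that, under [P] and [S0]--[S2], the limits in Definition 1 cannot be reversed, and the lower bound $e_{T}$ in Theorem \ref{thm2} must depend on the problem. This accords with the later theory of Frazier \textit{et al.} (2018), whose concentration rate ties the tolerance to the tails of the summaries.
\end{description}

\section{Discussion\label{disc}}

At a fixed tolerance, the wait for a good proposal does not grow with the sample size, whilst the error in each simulated distance vanishes. These two facts give the consistency of ABC. They also explain what can go wrong when the tolerance shrinks with $T$: the wait becomes longer, and a rare misleading simulation may arrive first. The first term of \eqref{bound}, which is the mean wait multiplied by the probability of a large error, bounds the chance of that outcome. The argument does not describe the limiting shape of the posterior, for which the finer analyses cited in the introduction remain necessary.

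\section{Appendix: Proofs}

\begin{proof}[Proof of Theorem 1]
By [S2], $g$ is continuous and vanishes only at $\theta^{0}$. Since $\Theta\setminus\nb$ is compact, $\varepsilon_{\delta}>0$. Fix $0<\varepsilon<\varepsilon_{\delta}$.

Condition on the proposals $\theta^{1},\theta^{2},\ldots$, which do not depend on $T$. By [P], almost surely one of them, say $\theta^{K}$, satisfies $g(\theta^{K})<\varepsilon$. Every proposal outside $\nb$ satisfies $g(\theta^{i})>\varepsilon$. For each of the finitely many $i\leq K$, the triangle inequality, [S1] and [S2(1)] give
\begin{equation}
|D_{i}-g(\theta^{i})|\leq d\{\eta(\y),\bb(\theta^{0})\}+d\{\eta(\z^{i}),\bb(\theta^{i})\}\toP0. \label{tri}
\end{equation}
So, with conditional probability tending to one, $\theta^{K}$ is accepted and every $\theta^{i}\notin\nb$ with $i\leq K$ is rejected. In that event the first accepted draw exists and lies in $\nb$.

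Averaging over the proposals, by bounded convergence, and using \eqref{first},
\[
\E[L_{T}(\varepsilon)]=\Pr\{\tau=\infty\text{ or }\theta^{\tau}\notin\nb\}\rightarrow0.
\]
Hence $L_{T}(\varepsilon)\toP0$.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem 2]
(i) The expectation $\E[L_{T,N}(\varepsilon)]$ is the probability that the first $N$ proposals yield no accepted draw, or that the first accepted draw lies outside $\nb$. For $N=\infty$ this follows from \eqref{first}. For finite $N$, a random permutation of the $N$ pairs $(\theta^{i},\z^{i})$ preserves their joint law given $\y$, and makes the first accepted draw a uniform choice among the accepted ones.

Let $K$ be the first index with $g(\theta^{K})\leq\varepsilon/2$. It is geometric, with mean $1/m(\varepsilon)<\infty$ by [P]. Suppose that $K\leq N$ and that $R_{i}\leq\varepsilon/2$ for all $i\leq K$. The inequality in \eqref{tri} gives $D_{K}\leq\varepsilon$, so that $\tau\leq K$, and then $g(\theta^{\tau})\leq3\varepsilon/2<\varepsilon_{\delta}$, so that $\theta^{\tau}\in\nb$. Therefore
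\[
\E[L_{T,N}(\varepsilon)]\leq\sum_{i\geq1}\Pr(K\geq i,\ R_{i}>\varepsilon/2)+\Pr(K>N).
\]
The event $\{K\geq i\}$ depends only on $\theta^{1},\ldots,\theta^{i-1}$, and is thus independent of $R_{i}$. As in the identity of Wald (1944), the sum equals $\E[K]\Pr(R_{1}>\varepsilon/2)$, which gives \eqref{bound}.

\medskip
(ii) Call the first term of \eqref{bound} $h_{T}(\varepsilon)$. It does not involve $\delta$, is non-increasing in $\varepsilon$, and tends to zero for each fixed $\varepsilon>0$ by [S1] and [S2(1)]. Choose $T_{1}<T_{2}<\cdots$ such that $h_{T}(1/j)\leq1/j$ for $T\geq T_{j}$, and set $e_{T}=1/j$ for $T_{j}\leq T<T_{j+1}$. If $e_{T}\leq\varepsilon_{T}\rightarrow0$, then for large $T$ part (i) gives $\E[L_{T}(\varepsilon_{T})]\leq h_{T}(e_{T})\leq e_{T}\rightarrow0$.

\medskip
(iii) The pairs $(\theta^{i},\z^{i})$ are still exchangeable given $\y$, and $R_{i}$ is still independent of $\theta^{1},\ldots,\theta^{i-1}$. The proof of (i) for finite $N$ therefore applies unchanged. By the inequality in \eqref{tri}, all accepted proposals satisfy
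\[
g(\theta^{i})\leq\varepsilon_{T}+d\{\eta(\y),\bb(\theta^{0})\}+\sup_{\theta\in\Theta}d\{\eta(\z(\theta)),\bb(\theta)\}.
\]
The right-hand side does not depend on $i$ and is $o_{P}(1)$, so it is below $\varepsilon_{\delta}$ with probability tending to one.
\end{proof}

\end{document}
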